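\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The deterministic oracle complexity of smoothing techniques\\
in finite dimensional convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We determine, up to absolute constant factors, how many oracle calls a deterministic method needs to minimize $f(x)+g(Ax)$ approximately. Here $A\in\R^{m\times n}$ has norm at most one, $f$ and $g$ are closed convex functions with domains in the unit balls, and the Fenchel dual has an optimal solution of norm at most one. A call applies $A$ or $A^*$, or minimizes $f+\psi$ or $g+\psi$ for a real-valued convex function $\psi$ chosen by the method. For every accuracy $\epsilon$ below an absolute constant, measured in objective value and in feasibility, the answer is
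$$\Theta\left(d\ln\left(1+\frac{1}{d\epsilon}\right)\right),\qquad d=\min\{n,m\}.$$
The lower bound also adapts to smooth strongly convex functions on $\R^n$ with condition number $Q\geq 401$. At high accuracy, their deterministic gradient complexity is $\Theta(\min\{n,\sqrt Q\}\ln\frac1\epsilon)$.

\section{Introduction}

Subgradient methods need of the order of $1/\epsilon^2$ iterations to minimize a nondifferentiable convex function of many variables. Smoothing techniques do better by treating the terms of the objective separately and solving a regularized subproblem for each of them. Following Nesterov \cite{Nes05} and Devolder, Glineur and Nesterov \cite{DGN}, Bo\c t and Hendrich \cite{BH} applied this idea to $f(x)+g(Ax)$ in finite dimensional spaces. Assuming bounded domains and a bound on a dual optimal solution, they obtain an approximately optimal and approximately feasible primal solution in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations. Primal-dual splitting methods achieve $O(\frac1\epsilon)$, see \cite{CP}.

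How far can this approach be taken? The order $1/\epsilon$ is known to be optimal for methods which use matrix-vector products \cite{Nem92,OX} or Euclidean proximal points \cite{WS}. Those lower bounds use a new direction at each step, so they say nothing once the number of calls exceeds the dimension. For the subgradient oracle, Nemirovski and Yudin \cite{NY} showed that the complexity at high accuracy is $\Theta(n\ln\frac1\epsilon)$, attained by cutting planes. Their lower bound does not carry over to smoothing, since a regularized subproblem is a global operation which can minimize a single convex function in one call. One might therefore hope to beat cutting planes by adapting the smoothing parameters, the metric or the Bregman distance along the way.

We settle this question for deterministic methods, allowing a new and arbitrary convex regularizer at every call. For the problem class of \cite{BH}, with its constants normalized to one, and for all $\epsilon$ below an absolute constant, the complexity is $\Theta(d\ln(1+\frac1{d\epsilon}))$, where $d=\min\{n,m\}$ (Theorem \ref{main}). Thus the order $1/\epsilon$ is optimal down to $\epsilon\approx1/d$. From there on, each further digit costs of the order of $d$ calls, whichever regularizers are used. In particular, for $\epsilon\leq d^{-2}$ the complexity has the classical cutting plane order $d\ln\frac1\epsilon$.

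The main contribution is the lower bound. It rests on a resisting oracle which uses the same dimensions indefinitely, while its error shrinks only by a constant factor every $d$ calls. The construction also works after both smoothings of \cite{BH} have been applied. For smooth strongly convex functions with condition number $Q\geq401$ it gives the sharp deterministic order $\min\{n,\sqrt Q\}\ln\frac1\epsilon$ at high accuracy (Corollary \ref{cor}). The usual quadratic example \cite[Section 2.1.4]{Nes04} needs a dimension growing with $\ln\frac1\epsilon$, and the fixed dimensional bound in \cite[Chapter 7]{NY} is smaller by a factor $\ln\min\{n,\sqrt Q\}$.

Several ingredients come from earlier work. The potential in the lower bound is a regularized form of Vaidya's volumetric barrier \cite{Vai}. Symmetric steps orthogonal to the dangerous constraints are familiar from discrepancy theory \cite{LM}, and convex interpolation is used as in \cite{THG}. The upper bound combines the separating hyperplanes of projective splitting \cite{ES,ACS} with accuracy certificates \cite{NOR} and with weights inversely proportional to gradient norms, as in \cite{Levy}. Cutting planes were applied to fixed point problems in \cite{STW}. For the classical oracles across all dimensions, see also \cite{All}.

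The paper is organized as follows. Section \ref{sec:prelim} describes the problem class and the oracle and states the main theorem. Section \ref{sec:upper} gives a method attaining the bound, and Section \ref{sec:lower} proves that no deterministic method does better. Section \ref{sec:sc} treats smooth strongly convex problems.

\section{Preliminaries and problem formulation}\label{sec:prelim}

All vector norms are Euclidean, $B_n$ is the closed unit ball of $\R^n$, and $\delta_C$ is the indicator function of a set $C$. For a proper, convex and lower semicontinuous function $\varphi$ we write $\varphi^*$ for its conjugate, $\partial\varphi$ for its subdifferential and
$${}^{\mu}\varphi(x)=\min_u\left\{\varphi(u)+\frac1{2\mu}\|x-u\|^2\right\}$$
for its Moreau envelope of parameter $\mu>0$. For $\mu=1$ the minimizer is denoted by $\prox_\varphi(x)$. Every $x$ has a unique representation $x=u+\mu w$ with $w\in\partial\varphi(u)$, and then
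\begin{equation}\label{moreau}
{}^{\mu}\varphi(x)=\varphi(u)+\frac\mu2\|w\|^2,\qquad \nabla\,{}^{\mu}\varphi(x)=w.
\end{equation}
This gradient is Lipschitz continuous with constant $1/\mu$.

We consider the primal-dual pair
$$(P)\quad\inf_{x\in\R^n}\{f(x)+g(Ax)\},\qquad\qquad
(D)\quad\sup_{p\in\R^m}\{-f^*(A^*p)-g^*(-p)\}.$$
Let $\mathcal P(n,m)$ be the class of problems in which $f$ and $g$ are proper, convex and lower semicontinuous,
$$\dom f\subseteq B_n,\quad \dom g\subseteq B_m,\quad \|A\|\leq1,\quad A(\dom f)\cap\dom g\neq\emptyset,$$
and $(D)$ has an optimal solution $p^*\in B_m$. The optimal values $v(P)$ and $v(D)$ are then finite and equal, and $(P)$ has an optimal solution $x^*$, see \cite[Section 2]{BH}. The optimality of $p^*$ means that
\begin{equation}\label{mult}
f(a)+g(b)-\ip{p^*}{Aa-b}\geq v(P)\qquad\forall a\in\R^n,\ b\in\R^m.
\end{equation}
We call $(\hat x,\hat y)$ an \emph{$\epsilon$-solution} if
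$$|f(\hat x)+g(\hat y)-v(P)|\leq\epsilon\qquad\text{and}\qquad\|A\hat x-\hat y\|\leq\epsilon.$$

\begin{remark}
Suppose that $\dom f\subseteq rB_n$, $\dom g\subseteq DB_m$, $r\|A\|\leq D$ and $\|p^*\|\leq R$. Then $f(r\,\cdot)/(RD)$, $g(D\,\cdot)/(RD)$ and $rA/D$ define a problem in $\mathcal P(n,m)$. Its $\epsilon/(RD)$-solutions correspond to objective error $\epsilon$ and infeasibility $\epsilon/R$ in the original problem. Up to constants, this is the guarantee in \cite[Section 4.4]{BH}.
\end{remark}

The \emph{smoothing oracle} of $f$ receives a convex function $\psi:\R^n\to\R$. It returns a minimizer $a$ of $f+\psi$, the value $f(a)$ and a vector
$$a^*\in\partial f(a)\cap(-\partial\psi(a)).$$
Such an answer exists, since $f$ is lower semicontinuous with bounded domain and $\psi$ is continuous. The smoothing oracle of $g$ is defined likewise. Quadratic functions $\psi$ give proximal points with any parameter and in any metric, hence also the gradients used by the double smoothing algorithm. Linear functions $\psi$ give subgradients of the conjugates.

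A \emph{call} is one use of a smoothing oracle or one product with $A$ or $A^*$. A deterministic method knows $n$, $m$ and $\epsilon$, and it chooses its calls and its output as arbitrary functions of the previous answers. If a call has several correct answers, the method must succeed with each of them. For strictly convex and differentiable $\psi$ the answer is unique. Let $N(n,m,\epsilon)$ be the least number of calls with which such a method finds an $\epsilon$-solution of every problem in $\mathcal P(n,m)$, and set
$$\Phi_\epsilon(d)=d\ln\left(1+\frac1{d\epsilon}\right).$$

\begin{theorem}\label{main}
There are absolute constants $c,C,\epsilon_0>0$ such that, for all $n,m\geq1$ and $0<\epsilon\leq\epsilon_0$,
$$c\,\Phi_\epsilon(d)\leq N(n,m,\epsilon)\leq C\,\Phi_\epsilon(d),\qquad d=\min\{n,m\}.$$
The lower bound holds even if $A$ is known and products with $A$ and $A^*$ are free. For $m=n$, the upper bound is attained with $\prox_f$, $\prox_g$, $A$ and $A^*$ alone.
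\end{theorem}

We will use that $\Phi_\epsilon$ is increasing and that, for $s\geq1$,
\begin{equation}\label{phi}
(\ln 2)\min\{d,1/\epsilon\}\leq\Phi_\epsilon(d)\leq1/\epsilon,\qquad
\Phi_\epsilon(sd)\leq s\Phi_\epsilon(d),\qquad
\Phi_{\epsilon/s}(d)\leq s\Phi_\epsilon(d).
\end{equation}
We also need two classical facts about volumes.
\begin{itemize}
\item \emph{Gr\"unbaum's theorem} \cite{Gru}. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\item \emph{Vaaler's theorem} \cite{Vaa}. The intersection of the cube $[-1,1]^M$ with a $q$-dimensional linear subspace has $q$-dimensional volume at least $2^q$.
\end{itemize}

\section{An optimal method}\label{sec:upper}

\subsection{Cutting planes with a margin}

We start with a form of the classical subgradient and center of gravity estimates.

\begin{lemma}\label{cut}
Let $0<\eta\leq1$. Suppose that we choose points $z_1,z_2,\ldots\in\R^q$ and receive an arbitrary unit vector $e_j$ after choosing $z_j$. There is a deterministic rule which, after $T=O(\Phi_{\eta^2}(q))$ steps, provides weights $\lambda_j\geq0$ with $\sum_j\lambda_j=1$ and
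\begin{equation}\label{cert}
\sum_{j=1}^T\lambda_j\ip{e_j}{z_j-z}\leq\eta\qquad\forall z\in3B_q.
\end{equation}
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to exclude the existence of a point $z\in3B_q$ with $\ip{e_j}{z_j-z}>\eta$ for all $j\leq T$. Assume that $z$ is such a point.

If $q\eta^2\geq1$, take $z_1=0$ and $z_{j+1}=z_j-\eta e_j$. Then $\|z_{j+1}-z\|^2\leq\|z_j-z\|^2-\eta^2$, which is impossible for $T>9/\eta^2$.

If $q\eta^2<1$, put $C_1=4B_q$, let $z_j$ be the centroid of $C_j$, and put $C_{j+1}=\{z'\in C_j:\ip{e_j}{z_j-z'}\geq0\}$. Let $E$ be the $(T+q)\times q$ matrix whose rows are $e_1,\ldots,e_T$ and the coordinate vectors, and let $\Pi=\{h:\|Eh\|_\infty\leq1\}$. Since $\eta\sqrt q<1$, we have $z+\eta\Pi\subseteq C_{T+1}$. Vaaler's theorem and $\tr(E^*E)=T+q$ give
$$\vol\Pi\geq2^q\det(E^*E)^{-1/2}\geq2^q(1+T/q)^{-q/2}.$$
Gr\"unbaum's theorem and $\vol B_q\leq(2\pi e/q)^{q/2}$ give
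$$\vol C_{T+1}\leq(1-1/e)^T4^q(2\pi e/q)^{q/2}.$$
Comparing the two volumes, we obtain
$$q\eta^2\leq8\pi e\,(1+T/q)\,e^{-0.9T/q}\leq175\,e^{-T/(2q)}.$$
This is impossible for $T>2q\ln(175/(q\eta^2))$.
\end{proof}

\subsection{How to square the accuracy}

Proximal points turn the accuracy $\eta$ in \eqref{cert} into the accuracy $2\eta^2$ for $(P)$.

\begin{proposition}\label{upper}
Let $f$ and $g$ be proper, convex and lower semicontinuous, let $\|A\|\leq1$ and $0<\epsilon\leq1$. Suppose that $v(P)$ is finite and attained at some $x^*\in B_n$, and that \eqref{mult} holds for some $p^*\in B_m$. Then an $\epsilon$-solution can be found with $O(\Phi_\epsilon(n+m))$ evaluations of $\prox_f$, $\prox_g$, $A$ and $A^*$.
\end{proposition}

\begin{proof}
Given $z=(x,p)\in\R^{n+m}$, compute
\begin{gather*}
a=\prox_f(x+A^*p),\qquad b=\prox_g(Ax-p),\\
r=(r',r'')=(x-a,\,Ax-b),\qquad \xi=(r'+A^*r'',\,r''-Ar').
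\end{gather*}
We have $\|\xi\|^2=\|r\|^2+\|A^*r''\|^2+\|Ar'\|^2$, hence $\|r\|^2\leq\|\xi\|^2\leq2\|r\|^2$. Since $r'+A^*p\in\partial f(a)$ and $r''-p\in\partial g(b)$,
\begin{align*}
f(a)+g(b)-v(P)&\leq\ip{r'+A^*p}{a-x^*}+\ip{r''-p}{b-Ax^*}\\
&=\ip{r'+A^*r''}{x-x^*}+\ip p{Aa-b}-\|r\|^2.
\end{align*}
As $Aa-b=r''-Ar'$, it follows for every $p'\in\R^m$ that
\begin{equation}\label{sep}
f(a)+g(b)-\ip{p'}{Aa-b}-v(P)\leq\ip{\xi}{z-(x^*,p')}-\tfrac12\|\xi\|^2.
\end{equation}
If $\xi=0$, then $(a,b)$ is an exact solution and we stop.

Run the rule of Lemma \ref{cut} with $\eta=\sqrt{\epsilon/2}$. At the point $z_j$ compute $a_j,b_j,\xi_j$ as above and take $e_j=\xi_j/\|\xi_j\|$. For $p'=p^*$ the left-hand side of \eqref{sep} is nonnegative, so \eqref{cert} yields $\sum_j\lambda_j\|\xi_j\|\leq2\eta$. By the Cauchy--Schwarz inequality,
$$\Lambda:=\sum_j\frac{\lambda_j}{\|\xi_j\|}\geq\frac1{2\eta}.$$
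Let $(\hat x,\hat y)$ be the average of the pairs $(a_j,b_j)$ with the weights $\lambda_j/(\Lambda\|\xi_j\|)$. We average \eqref{sep} with the same weights, use convexity and \eqref{cert}, and maximize over $p'\in2B_m$. This gives
$$f(\hat x)+g(\hat y)-v(P)+2\|A\hat x-\hat y\|\leq\eta/\Lambda\leq2\eta^2=\epsilon.$$
By \eqref{mult} we also have $f(\hat x)+g(\hat y)-v(P)\geq-\|A\hat x-\hat y\|$. The two inequalities show that $(\hat x,\hat y)$ is an $\epsilon$-solution.
\end{proof}

\subsection{Reduction to the smaller dimension}

By \eqref{phi}, Proposition \ref{upper} proves the upper bound in Theorem \ref{main} if $m=n$ or $d\geq1/\epsilon$. In the remaining case $d=O(\Phi_\epsilon(d))$, so we can afford to determine $A$ by $d$ products.

Suppose that $n<m$, and define the real-valued convex function
$$\tilde g(x)=\min_b\{g(b)+2\|Ax-b\|\},\qquad x\in\R^n.$$
One call provides a minimizer $b(x)$. One call also provides $\prox_{\tilde g}(z)$. Indeed, submit
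$$\psi(b)=\min_x\left\{2\|Ax-b\|+\tfrac12\|x-z\|^2\right\}$$
to the oracle of $g$, and take the minimizing $x$ which belongs to the returned point $b$. From \eqref{mult} we get, for all $a,x\in\R^n$,
\begin{equation}\label{red}
f(a)+\tilde g(x)\geq v(P)+\ip{A^*p^*}{a-x}+\|Ax-b(x)\|.
\end{equation}
Hence the problem with the data $(f,\tilde g,\mathrm{Id})$ has the value $v(P)$ and the solution $x^*$, and it satisfies \eqref{mult} with the multiplier $A^*p^*$. Proposition \ref{upper} finds an $\epsilon/3$-solution $(a,x)$ of it with $O(\Phi_\epsilon(n))$ calls. By \eqref{red} we have $\|Ax-b(x)\|\leq2\epsilon/3$, and thus $\|Aa-b(x)\|\leq\epsilon$. Moreover, $f(a)+g(b(x))-v(P)$ is at most $\epsilon/3$, and it is at least $-\epsilon$ by \eqref{mult}. So $(a,b(x))$ is an $\epsilon$-solution of $(P)$.

For $m<n$, use $\tilde f(y)=\min_a\{f(a)+2\|Aa-y\|\}$ on $\R^m$, with a minimizer $a(y)$. In place of \eqref{red} we have
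$$\tilde f(y)+g(b)\geq v(P)+\ip{p^*}{y-b}+\|Aa(y)-y\|.$$
The same argument applies to the data $(\tilde f,g,\mathrm{Id})$, with the solution $Ax^*$. This proves the upper bound.

\section{The lower bound}\label{sec:lower}

\subsection{An interpolation game}

A \emph{triple} $(u,w,c)\in\R^k\times\R^k\times\R$ \emph{belongs} to a convex function $\varphi$ if $\varphi(u)=c$ and $w\in\partial\varphi(u)$. Its \emph{tangent} is the affine function $c+\ip w{\cdot-u}$. Two triples $(u,w,c)$ and $(u',w',c')$ are \emph{compatible} if
$$c+\ip w{u'-u}\leq c'\qquad\text{and}\qquad c'+\ip{w'}{u-u'}\leq c.$$
Triples belonging to one convex function are pairwise compatible. Conversely, finitely many pairwise compatible triples belong to the maximum of their tangents.

Consider the following game with two records of triples, $\mathcal R^+$ and $\mathcal R^-$, both initially empty. In each round, the opponent names a sign $\nu\in\{+,-\}$, which we identify with $\pm1$. We then show a convex $1$-Lipschitz function $\varphi:\R^k\to\R$ to which all triples in $\mathcal R^\nu$ belong. The opponent chooses \emph{any} triple belonging to $\varphi$ and appends it to $\mathcal R^\nu$. Because this choice is unrestricted, the result will apply to every regularizer.

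Given $\mu\geq0$, we associate with $x,p\in\R^k$ the four vectors
\begin{equation}\label{uw}
w^\nu=\nu p-\mu x,\qquad u^\nu=x-\mu w^\nu\qquad(\nu=\pm).
\end{equation}
Theorem \ref{main} needs only $\mu=0$, where $u^\pm=x$ and $w^\pm=\pm p$. Positive $\mu$ is used in Section \ref{sec:sc}.

\begin{proposition}\label{game}
Let $k\geq1$ and $0\leq\mu\leq1/(20k)$. We can play so that, after $T$ rounds, there are $x,p\in B_k$ and convex $1$-Lipschitz functions $\varphi^\pm:\R^k\to\R$ with the following properties for both signs $\nu$. All triples in $\mathcal R^\nu$ belong to $\varphi^\nu$, we have $w^\nu\in\partial\varphi^\nu(u^\nu)$, and
\begin{equation}\label{margin}
c-\varphi^\nu(u^\nu)-\ip{w^\nu}{u-u^\nu}\geq\theta:=\frac{e^{-400T/k}}{200k}
\qquad\forall(u,w,c)\in\mathcal R^\nu.
\end{equation}
\end{proposition}

Here is the idea for $\mu=0$. We keep a point $x$ at which all recorded tangents are nonpositive. We also keep affine functions $t\pm\ip p\cdot$, with $t>0$, below the values recorded on the two sides. No pair of convex functions can be nonpositive at $x$ and lie above these affine functions, since their sum would be both at most $0$ and at least $2t$ at $x$. On the side $\nu$ alone, however, both requirements can be met when $t+\nu\ip xp\leq0$. We therefore change $\ip xp$ in each round so that the contradiction lies on the side which is not being examined. The work consists in finding room for these changes.

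\subsection{Proof of Proposition \ref{game} for $k\geq64$}

\paragraph{The state.}
We maintain $x,p\in\R^k$ with $\|x\|=\|p\|$, a scale $\sigma>0$ and a number $t$. Initially $x=p=0$, $\sigma^2=1/k$ and $t=\sigma^2/100$. Between rounds we will have $\ip xp=0$. With $\bar\mu=\mu(2+\mu^2)$, definition \eqref{uw} gives
\begin{equation}\label{pair}
\ip{u^\nu}{w^\nu}=\nu(1+2\mu^2)\ip xp-\bar\mu\|x\|^2.
\end{equation}

Each of the four vectors $z\in\{u^+,w^+,u^-,w^-\}$ has a list of linear inequalities $\ip{a_i}\cdot\leq b_i$, which it will always satisfy strictly. When $(u,w,c)$ is appended to $\mathcal R^\nu$, we add
\begin{equation}\label{lists}
c+\ip w{\cdot-u}\leq0\ \text{ to the list of }u^\nu,\qquad
t+\ip u\cdot\leq c\ \text{ to the list of }w^\nu.
\end{equation}
The second inequality uses the current value of $t$ and is not changed afterwards. An inequality with $a_i=0$ will hold identically and is omitted.

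Let $\bar z$ be the partner of $z$, that is, $\overline{u^\nu}=w^\nu$ and $\overline{w^\nu}=u^\nu$. With the slacks $s_i=b_i-\ip{a_i}z$ in the list of $z$, define
$$H_z=\sum_i\frac{a_ia_i^T}{s_i^2},\qquad
K_z=I+\sigma^2H_z+\frac{\bar z\bar z^T}{\sigma^2},\qquad
\Psi=\sum_z\ln\det K_z.$$
The potential $\Psi$ is nonnegative and is zero initially. Let $M$ be the total number of eigenvalues greater than $1$ of the four matrices $\sigma^2H_z$. A round with sign $\nu$ consists of four steps.

\paragraph{Step 1: adjusting the scale.}
A \emph{halving} replaces $\sigma$ by $\sigma/2$ and then sets $t=\bar\mu\|x\|^2+\sigma^2/100$. If $k$ rounds have been played with the current $\sigma$, we perform one \emph{scheduled} halving. After that, we perform \emph{extra} halvings as long as $M>k-5$. This process ends, because halvings do not change the matrices $H_z$.

Let $S$ be the orthogonal complement of the eigenvectors counted by $M$. Then $\dim S\geq5$ and
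\begin{equation}\label{good}
\sigma^2\ip h{H_zh}\leq\|h\|^2\qquad\text{for all }h\in S\text{ and all four }z.
\end{equation}

\paragraph{Step 2: the first move.}
Choose $h\in S$ orthogonal to $x$ and $p$, with $\|h\|=1/8$. Replace $(x,p)$ by $(x,p)\pm\sigma(h,-\nu h)$, with the sign which gives the smaller $\Psi$. Now $\ip xp=-\nu\sigma^2/64$.

By \eqref{uw}, each $z$ moves by $\pm\gamma_z\sigma h$ with $|\gamma_z|\leq2$. Its slacks are multiplied by $1\mp r_i$, where $r_i=\gamma_z\sigma\ip{a_i}h/s_i$. By \eqref{good} we have $\sum_ir_i^2\leq1/16$. Hence all slacks stay positive, and each $H_z$ grows by a factor of at most $4$ in the semidefinite order.

\paragraph{Step 3: the answer.}
Put $\zeta=10^{-3}$ and
$$U=\{u^\nu+\sigma h:\ip h{K_{u^\nu}h}\leq\zeta^2\},\qquad
W=\{w^\nu+\sigma h:\ip h{K_{w^\nu}h}\leq\zeta^2\}.$$
We show the maximum $\varphi$ of the tangents of $\mathcal R^\nu$ and of the functions $t+\ip{w'}\cdot$ with $w'\in W$. The opponent chooses a triple, and we add the inequalities \eqref{lists}. We verify below that this answer is legal and that the new slacks are positive.

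\paragraph{Step 4: the second move.}
Choose $h\in S$ with $\|h\|=1/8$, orthogonal to the current $x$ and $p$ and to the normals of the two new inequalities. This is possible because $\dim S\geq5$. Replace $(x,p)$ by $(x,p)\pm\sigma(h,\nu h)$, again with the sign which gives the smaller $\Psi$. This restores $\ip xp=0$. The new slacks do not change. The relative changes $r_i$ of the other slacks in each list satisfy $\sum_ir_i^2\leq1/4$, by \eqref{good} and Step 2. So all slacks stay positive.

\paragraph{Bounds on $x$, $p$ and $t$.}
Each move increases both $\|x\|^2$ and $\|p\|^2$ by $\sigma^2/64$. At most $k$ rounds are played with a given $\sigma$, so the total increase at that scale is at most $k\sigma^2/32$. Summing over the scales gives $\|x\|^2=\|p\|^2\leq1/24$. In particular $W\subseteq B_k$. Since $\bar\mu\leq3/(20k)$ and $3/640<1/200$, we have at all times
\begin{equation}\label{t}
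\frac{\sigma^2}{200}\leq t-\bar\mu\|x\|^2\leq\frac{\sigma^2}{100}.
\end{equation}
A halving reduces the middle term to $1/400$ of the old $\sigma^2$. Thus $t$ never increases.

\paragraph{Verification of Step 3.}
Since $K_z\succeq\sigma^2H_z$, all points of $U$ satisfy the list of $u^\nu$, and all points of $W$ satisfy the list of $w^\nu$. As $t$ has not increased, $t+\ip{w'}u\leq c$ for all $w'\in W$ and $(u,w,c)\in\mathcal R^\nu$. The triples in $\mathcal R^\nu$ are pairwise compatible, because they belong to the function last shown on this side. Hence they belong to $\varphi$. All slopes defining $\varphi$ lie in $B_k$, so the answer is legal.

Next let $u'=u^\nu+\sigma h\in U$ and $w'=w^\nu+\sigma h'\in W$. The definition of $K_z$ gives $\|h\|,\|h'\|\leq\zeta$ and $|\ip h{w^\nu}|,|\ip{h'}{u^\nu}|\leq\zeta\sigma$. By \eqref{pair} and \eqref{t},
$$t+\ip{w'}{u'}\leq t+\ip{w^\nu}{u^\nu}+3\zeta\sigma^2
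\leq\left(\frac1{100}-\frac1{64}+\frac3{1000}\right)\sigma^2<0.$$
Therefore $\varphi\leq0$ on $U$. The tangent of the opponent's triple $(u,w,c)$ lies below $\varphi$, and $c=\varphi(u)\geq t+\ip{w'}u$ for all $w'\in W$. Consequently the two new inequalities hold on the whole of $U$ and $W$, respectively.

A new inequality with normal $a\neq0$ thus has slack $s\geq\zeta\sigma\ip a{K_z^{-1}a}^{1/2}>0$. Adding it multiplies $\det K_z$ by
\begin{equation}\label{costcut}
1+\sigma^2\ip a{K_z^{-1}a}/s^2\leq1+\zeta^{-2}.
\end{equation}

\paragraph{The cost of a move.}
Let $K_z^+$ and $K_z^-$ be the matrices which result from the two choices of sign in Step 2 or Step 4. Then
$$\frac{K_z^++K_z^-}2-K_z=\sum_i\frac{3r_i^2-r_i^4}{(1-r_i^2)^2}\,\frac{\sigma^2a_ia_i^T}{s_i^2}+\gamma_{\bar z}^2\,hh^T.$$
Since $r_i^2\leq1/4$, the first fraction in the sum lies between $0$ and $6r_i^2$. Furthermore, $\sigma^2\ip{a_i}{K_z^{-1}a_i}\leq s_i^2$ and $K_z\succeq I$. Concavity gives $\ln\det K'\leq\ln\det K+\tr(K^{-1}(K'-K))$ for positive definite $K$ and $K'$. So the mean increase of $\ln\det K_z$ over the two signs is at most
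$$6\sum_ir_i^2+4\|h\|^2\leq\frac32+\frac1{16}<2.$$
With the better sign, a move increases $\Psi$ by at most $8$. By \eqref{costcut}, Steps 2--4 together increase $\Psi$ by at most $16+2\ln(1+10^6)<44$.

\paragraph{The number of halvings.}
Write $G_z=I+\sigma^2H_z$, so that
$$\det K_z=\det G_z\cdot\left(1+\ip{\bar z}{G_z^{-1}\bar z}/\sigma^2\right).$$
A halving replaces $G_z$ by a matrix between $G_z/4$ and $G_z$. The second factor therefore grows by a factor of at most $16$. Each eigenvalue $\lambda>1$ of $\sigma^2H_z$ reduces the first factor by $(1+\lambda)/(1+\lambda/4)\geq8/5$. Hence a halving changes $\Psi$ by at most $4\ln16-M\ln(8/5)$.

In $T$ rounds there are at most $T/k$ scheduled halvings, and together they increase $\Psi$ by at most $T$. At an extra halving $M\geq k-4$, so $\Psi$ decreases by at least $k/4$, because $k\geq64$. Since $\Psi\geq0$, there are at most $45T/(k/4)=180T/k$ extra halvings. After $T$ rounds,
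\begin{equation}\label{sigma}
\sigma^2\geq\frac1k\,4^{-181T/k}\geq\frac1k\,e^{-400T/k}.
\end{equation}

\paragraph{The final functions.}
Let $\varphi^\nu$ be the maximum of $\ip{w^\nu}{\cdot-u^\nu}$ and the tangents of $\mathcal R^\nu$. These tangents are nonpositive at $u^\nu$, so $\varphi^\nu(u^\nu)=0$ and $w^\nu\in\partial\varphi^\nu(u^\nu)$. For $(u,w,c)\in\mathcal R^\nu$, the list of $w^\nu$, relation \eqref{pair} and $\ip xp=0$ give
$$c\geq t+\ip{w^\nu}u=\ip{w^\nu}{u-u^\nu}+t-\bar\mu\|x\|^2.$$
By \eqref{t} and \eqref{sigma} this proves \eqref{margin}. It also shows that the recorded triples belong to $\varphi^\nu$.\qed

\subsection{Proof of Proposition \ref{game} for $k<64$}

We use functions of the first coordinate only, so we may regard all entries of the triples as real numbers. We maintain $x$, $p$, two values $c^\pm$ and a scale $\rho$, starting from $x=p=c^\pm=0$ and $\rho=1/2$. Write
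$$\tau^\nu(\alpha,\beta,e)=(u^\nu+\alpha,\ w^\nu+\beta,\ c^\nu+w^\nu\alpha+e).$$
The invariant is that every triple $\tau^\nu(\alpha,\beta,e)$ with $|\alpha|,|\beta|\leq\rho$ and $|e|\leq\rho^2$ is compatible with every triple in $\mathcal R^\nu$.

When the opponent names $\nu$, we show the maximum of the tangents of $\mathcal R^\nu$ and of $\tau^\nu(0,0,0)$. Let $(u,w,c)$ be the chosen triple. By monotonicity there is a sign $\iota$ such that $\iota(u-u^\nu)\leq0$ and $\iota(w-w^\nu)\leq0$. The chosen triple is compatible with $\tau^\nu(\alpha,\beta,e)$ whenever
\begin{equation}\label{quadrant}
\iota\alpha\geq0,\qquad\iota\beta\geq0,\qquad0\leq e\leq\alpha\beta.
\end{equation}
Indeed, its compatibility with $\tau^\nu(0,0,0)$ gives
\begin{align*}
c+w(u^\nu+\alpha-u)&\leq c^\nu+w\alpha\leq c^\nu+w^\nu\alpha+e,\\
c^\nu+w^\nu\alpha+e+(w^\nu+\beta)(u-u^\nu-\alpha)&\leq c+\beta(u-u^\nu)+e-\alpha\beta\leq c.
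\end{align*}

Now add $\iota\rho/2$ to $x$ and $\iota\nu\rho/2$ to $p$. Since $\mu\leq1/20$, the resulting changes $\Delta u^\pm$ and $\Delta w^\pm$ have absolute values in $[0.45\rho,0.55\rho]$. On the side $\nu$ both have the sign $\iota$. Update $c^\pm$ so that the new central triples are $\tau^\pm(\Delta u^\pm,\Delta w^\pm,\rho^2/10)$, and replace $\rho$ by $\rho/20$.

A triple with new coordinates $(\alpha',\beta',e')$ has the old coordinates
$$(\alpha,\beta,e)=\left(\Delta u^\pm+\alpha',\ \Delta w^\pm+\beta',\ \rho^2/10+\alpha'\Delta w^\pm+e'\right),$$
where $\rho$ is the old scale. For $|\alpha'|,|\beta'|\leq\rho/20$ and $|e'|\leq\rho^2/400$, we get $|\alpha|,|\beta|\in[0.4\rho,0.6\rho]$ and $e\in[0.07\rho^2,0.13\rho^2]$. These triples are covered by the old invariant, and on the side $\nu$ they satisfy \eqref{quadrant}. So the invariant is preserved. Throughout, $|x|,|p|<1/2$ and $|w^\pm|<1$.

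After $T$ rounds, let $\varphi^\nu$ be the maximum of the tangents of $\mathcal R^\nu$ and of $\tau^\nu(0,0,0)$. Compatibility with $\tau^\nu(0,0,\rho^2)$ shows that the left-hand side of \eqref{margin} is at least $\rho^2=400^{-T}/4\geq e^{-6T}/4$. This is at least $\theta$, since $k<64$.\qed

\subsection{How to construct a hard problem}

Consider a deterministic method which finds an $\epsilon$-solution with at most $N$ calls of the smoothing oracles. Fix $1\leq k\leq d$. Let $A$ be the $m\times n$ matrix with ones on the main diagonal and zeros elsewhere, and let $\pi$ denote the projection of $\R^n$ or $\R^m$ onto the first $k$ coordinates. We play the game with $\mu=0$.

When the method submits $\psi$ to the oracle of $f$, we play a round with $\nu=+$. Let $\varphi$ be the function shown, and let $a$ minimize $\varphi\circ\pi+\psi$ over $B_n$. There are $w\in\partial\varphi(\pi a)$ and $\xi\in\partial\delta_{B_n}(a)$ such that
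$$a^*:=\pi^*w+\xi\in-\partial\psi(a).$$
We return $a$, $\varphi(\pi a)$ and $a^*$, and record the triple $(\pi a,w,\varphi(\pi a))$. This answer is correct for $\varphi'\circ\pi+\delta_{B_n}$ whenever the recorded triple belongs to the convex function $\varphi'$. Calls to $g$ are treated in the same way with $\nu=-$.

When the method outputs $(\hat x,\hat y)$, we play two more rounds, recording a triple at $\pi\hat x$ on the side $+$ and a triple at $\pi\hat y$ on the side $-$. After these $T\leq N+2$ rounds, take $x$, $p$ and $\varphi^\pm$ from Proposition \ref{game} and put
$$f=\varphi^+\circ\pi+\delta_{B_n},\qquad g=\varphi^-\circ\pi+\delta_{B_m}.$$
All answers given are correct for these functions. The vectors $x^*=(x,0)$ and $p^*=(p,0)$ satisfy $A^*p^*\in\partial f(x^*)$ and $-p^*\in\partial g(Ax^*)$. They are therefore optimal for $(P)$ and $(D)$, and the problem lies in $\mathcal P(n,m)$.

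Adding \eqref{margin} for the last two triples gives
$$f(\hat x)+g(\hat y)-v(P)\geq2\theta+\ip p{\pi\hat x-\pi\hat y}\geq2\theta-\|A\hat x-\hat y\|.$$
Since the output is an $\epsilon$-solution, $\theta\leq\epsilon$. Thus
\begin{equation}\label{explicit}
N+2\geq\frac k{400}\ln\frac1{200k\epsilon}\qquad\text{for every }k=1,\ldots,d.
\end{equation}

Let $\epsilon\leq1/600$. If $d\leq1/(600\epsilon)$, take $k=d$ and use $\ln(s/200)\geq\frac16\ln(1+s)$ for $s\geq600$. Otherwise take $k=\lfloor1/(600\epsilon)\rfloor$. Then $k\geq\Phi_\epsilon(d)/1200$, and the logarithm in \eqref{explicit} exceeds $1$. In both cases $N+2$ is at least an absolute multiple of $\Phi_\epsilon(d)$. As $\Phi_\epsilon(d)\geq\ln(1+1/\epsilon)$, the additive constant is absorbed when $\epsilon_0$ is small enough. The proof of Theorem \ref{main} is complete.\qed

\begin{remark}
The lower bound remains valid for proper, convex and lower semicontinuous regularizers $\psi$ whose domains meet the interior of the unit ball, because the subdifferential sum rule used above still applies. This includes entropy-type regularizers and ordinary subgradient queries at interior points.
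\end{remark}

\section{An application to smooth strongly convex problems}\label{sec:sc}

The double smoothing technique replaces a convex function by a Moreau envelope plus a quadratic term, and then applies a fast gradient method. The parameter $\mu$ in Proposition \ref{game} allows us to apply the same two operations to the hard functions.

\begin{theorem}\label{sc}
Let $Q\geq401$ and $k=\min\{n,\lfloor\sqrt{Q-1}/20\rfloor\}$. Consider a deterministic method for minimizing $F=f+g$ on $\R^n$ which makes at most $N$ calls. Each call uses the smoothing oracle of one summand or evaluates its value and gradient. Then there are $\frac12$-strongly convex functions $f$ and $g$ with $\frac Q2$-Lipschitz gradients such that the minimizer of $F$ lies in $B_n$ and the output $\hat x$ satisfies
$$F(\hat x)-\min F\geq\frac1{10}\,e^{-400(N+2)/k}.$$
\end{theorem}

\begin{proof}
Put $\mu=1/(20k)$. We regard $\R^k$ as a subspace of $\R^n$ and the functions of the game as functions on $\R^n$ which depend on the first $k$ coordinates. For such a function $\varphi$ let
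$$F_\varphi=\frac1{2\mu}\left({}^{\mu}\varphi+\frac\mu2\|\cdot\|^2\right).$$
It is $\frac12$-strongly convex, and its gradient has the Lipschitz constant $(1+\mu^{-2})/2\leq Q/2$.

For each call we play a round on the corresponding side and answer according to $F_\varphi$, where $\varphi$ is the function shown. Let $a$ be the point evaluated or returned. Write $a=u+\mu w$ with $w\in\partial\varphi(u)$, and record the triple at $u$ with slope $w$. By \eqref{moreau}, this triple determines $F_\varphi(a)$ and $\nabla F_\varphi(a)$. The answer therefore remains correct for the final functions $f=F_{\varphi^+}$ and $g=F_{\varphi^-}$. We finish with two evaluations at $\hat x$, one on each side, so that $T\leq N+2$.

By \eqref{uw} we have $x=u^\nu+\mu w^\nu$. Hence $\nabla F_{\varphi^\nu}(x)=(w^\nu+\mu x)/(2\mu)=\nu p/(2\mu)$, and $x$ minimizes $F$. If $\hat x=u+\mu w$ with $w\in\partial\varphi^\nu(u)$, then \eqref{moreau} and \eqref{margin} give
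\begin{align*}
&{}^{\mu}\varphi^\nu(\hat x)-{}^{\mu}\varphi^\nu(x)-\ip{w^\nu}{\hat x-x}\\
&\qquad=\varphi^\nu(u)-\varphi^\nu(u^\nu)-\ip{w^\nu}{u-u^\nu}+\frac\mu2\|w-w^\nu\|^2\geq\theta.
\end{align*}
So at $\hat x$ each of $f$ and $g$ exceeds its linearization at $x$ by at least $\theta/(2\mu)$. Adding these inequalities yields $F(\hat x)-F(x)\geq\theta/\mu=e^{-400T/k}/10$.
\end{proof}

\begin{corollary}\label{cor}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $n\geq1$, $Q\geq401$ and $0<\epsilon\leq\min\{\epsilon_0,1/Q\}$. Consider the $1$-strongly convex functions $F:\R^n\to\R$ with $Q$-Lipschitz gradient and minimizer in $B_n$. The number of evaluations of $(F,\nabla F)$ which a deterministic method needs to guarantee $F(\hat x)-\min F\leq\epsilon$ is
$$\Theta\left(\min\{n,\sqrt Q\}\,\ln\frac1\epsilon\right),$$
with absolute constants.
\end{corollary}

\begin{proof}
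An evaluation of $F$ is simulated by two calls in Theorem \ref{sc}, where $k\geq\min\{n,\sqrt Q/41\}$. Thus $N$ evaluations suffice only if $2N+2\geq\frac k{400}\ln\frac1{10\epsilon}$, which proves the lower bound for small $\epsilon_0$.

After $N$ steps from the origin, the fast gradient method has an error of at most $Qe^{-N/\sqrt Q}$, see \cite[Section 2.2.1]{Nes04}. The center of gravity method on $B_n$ has an error of at most $(1-1/e)^{N/n}(\max_{B_n}F-\min F)\leq2Q(1-1/e)^{N/n}$, see \cite{NY}. Since $\epsilon\leq1/Q$, the better of the two methods gives the upper bound.
\end{proof}

\section{Conclusions}

For the normalized problem class of \cite{BH} and all sufficiently small $\epsilon$, the deterministic oracle complexity is $\Theta(d\ln(1+\frac1{d\epsilon}))$ with $d=\min\{n,m\}$. For square operators, Euclidean proximal points with one fixed parameter already attain this order. No adaptive choice of regularizers improves the worst case by more than a constant factor.

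These results count oracle calls only, and the constants have not been optimized. For $\epsilon$ below the order of $1/d$ the optimal method computes centroids, so it is not meant as a practical algorithm. The resisting oracle adapts to the method, and we do not know whether the same lower bounds hold for randomized methods.

\end{document}
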